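# How Much of a Mark Is New? Closed Walks and the Perturbation Theory of Subgraph GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph GNNs can be made cheap by marking only the nodes of highest Subgraph Centrality. This rule has been motivated by bounding the perturbation a mark causes by a count of walks. That count is determined by 1-WL, so it cannot tell whether the mark reveals anything. We ask how much of the perturbation is *new*. For Lipschitz networks we find the exact worst-case size of the new part, and hence a minimax-optimal marking rule. For smooth networks it is governed by the Subgraph Centrality of the graph minus that of its universal cover. We then expand the output in the strength of the mark and characterize every order: order one is 1-WL, order two counts coloured closed walks, and order $r$ counts patterns with $r-1$ independent cycles through the mark. Recovering the full power of marking on $n$-node graphs takes order $2^{\Theta(n)}$ in the worst case, even with $cn/\log n$ simultaneous marks.

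## 1 Introduction

Message Passing Neural Networks (MPNNs) are limited by the 1-WL test (Xu et al., 2019; Morris et al., 2019). Subgraph GNNs pass this limit by running an MPNN once per node, with that node marked (Bevilacqua et al., 2022). HyMN (Southern et al., 2025) keeps only the $T$ marks of highest Subgraph Centrality (SC), $(e^{\beta A})_{vv}$. It also appends the closed-walk counts $(A^j)_{vv}/j!$, $j\le K$, to the features as Centrality-based Structural Encodings (CSEs).

Southern et al. motivate this choice by viewing a mark as a perturbation, whose effect they bound by a weighted number of walks leaving the marked node. Two things remain unexplained. Their bound counts *open* walks, while their method counts *closed* ones. Moreover, open-walk counts are 1-WL invariants. Marking the hub of a tree can move the output a long way and still reveal nothing that 1-WL did not know.

**Our approach.** We subtract from the perturbation the effect that the same mark would have in the universal cover, and study the remainder. We then resolve the perturbation into powers of the mark's strength.

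Our **contributions** are:

1. We determine the exact worst case of the remainder for Lipschitz networks, and the bag that minimizes it (Theorem 3.1).
2. We derive a corrected SC from the smooth case. It ranks nodes as SC does on regular graphs. On sparse random graphs, truncated SC selects only marks with zero remainder (Theorem 3.2 to Proposition 3.4).
3. We characterize the expressive power of each perturbation order (Theorem 4.1).
4. We prove matching exponential bounds on the order required, and give graphs on which CSEs reduce it to two (Theorems 4.3, 4.4 and 4.6).

## 2 Related Work

**Perturbations of MPNNs.** The bound of Southern et al. rests on the stability theory of Chuang and Jegelka (2022) and is one-sided. They leave open the choice of centrality, the optimality of their policy, and multi-node marking. Di Giovanni et al. (2023) bound mixed second derivatives by walk matrices, and we use a recursion of that kind on the universal cover. The link between covers and 1-WL is classical (Angluin, 1980; Krebs and Verbitsky, 2015).

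**Derivatives and expressivity.** The idea of Taylor-expanding in the mark is due to Eitan et al. (2025). They show that derivatives of sufficiently high order simulate Subgraph GNNs, and they obtain closed-walk counts from derivatives. We determine what each order sees and how high one must go. Theorem 4.1 grades by order the homomorphism characterizations of Dvořák (2010), Dell et al. (2018) and Zhang et al. (2024).

**Lower bounds.** Davidson and Dym (2025) show, on recursively built trees, that the order to which a smooth MPNN is blind can double with every layer. Our bound is exponential in the number of nodes. Lichter and Vinall-Smeeth (2026) and arXiv:2612.37711 prove lower bounds on the *size* of distinguishing patterns of bounded treewidth. We instead bound the number of uses of marks, allowing patterns of any size and nearly linearly many marks. We combine the parity gadgets of Cai et al. (1992), made one-way in the spirit of Grohe (1999), with depth-robust graphs (Erdős et al., 1975; Alwen et al., 2017). Our upper bound is a dimension argument of the kind used by Seppelt (2024).

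## 3 The New Part of a Perturbation

### 3.1 Problem Setting

Let $G=(A,X)$ be a finite simple graph on $n$ nodes, and put $M=I+\epsilon A$ with $\epsilon>0$. We use the GIN analysed by Southern et al., allowing an input encoder:

$$h^{(0)}_u=\phi^{(0)}(X_u,\mathbb 1[u=v]),\qquad h^{(l)}_u=\phi^{(l)}\big((Mh^{(l-1)})_u\big),\qquad z(G,v)=\sum_u h^{(L)}_u .$$

Write $z(G)$ for the unmarked output. Features carry the $\ell^1$ norm, and after rescaling we assume that every $\phi^{(l)}$ is 1-Lipschitz.

A *route* is a non-backtracking walk starting at $v$. The routes are the nodes of the universal cover $\hat G$, a tree rooted at the empty route $\hat v$. Each route inherits the features of its endpoint. Run the network on $\hat G$ with and without a mark at $\hat v$, and let $\tau(v)$ be the sum of the finitely many changes in the final node states. Define the **residual** $R(v)$ by

$$z(G,v)=z(G)+\tau(v)+R(v).$$

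The stable 1-WL colour of $v$ determines the rooted cover, and hence $\tau(v)$. So when equally coloured nodes are marked in 1-WL-equivalent graphs, the outputs differ by exactly the difference of the residuals.

Conversely, every residual is such a difference. Free groups are residually finite, so $G$ has a finite cover of girth greater than $2L$, say with $N$ sheets. Its residuals vanish by Theorem 3.1, and it is 1-WL-equivalent to $N$ disjoint copies of $G$. Marking a copy of $v$ in each of these two graphs opens a gap of exactly $R(v)$.

**Goal.** The sum-pooled full bag $\sum_v z(G,v)$ equals a 1-WL invariant plus $\sum_vR(v)$. We seek the set $S$ of $T$ marks that minimizes the discarded residual,

$$\mathrm{loss}(S)=\Big\|\sum_{v\notin S}R(v)\Big\|.$$

### 3.2 Optimal Node Marking

Let $\hat M=I+\epsilon\hat A$ on $\hat G$, and give a route $\gamma$ the weight $p_l(\gamma)=(\hat M^l)_{\hat v\gamma}$. The weights of the routes from $v$ to $u$ sum to $(M^l)_{vu}$. The Lipschitz bound on the whole perturbation is $\sum_u(M^L)_{vu}$.

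**Only competing routes matter.** Remove the heaviest route to each endpoint, taking an empty maximum to be zero:

$$c^{\rm route}(v)=\sum_u\Big[(M^L)_{vu}-\max_{\gamma:v\to u}p_L(\gamma)\Big].$$

**Theorem 3.1.** *For all features and all networks as above, $\|R(v)\|\le 2c^{\rm route}(v)$. If the rows of $M$ are distinct, there are features and a single ReLU network with $R(v)=2c^{\rm route}(v)$ for every $v$. In that case, for every $S$,*

$$\max_{X,\ \phi}\ \mathrm{loss}(S)=2\sum_{v\notin S}c^{\rm route}(v).$$

The rows of $M$ are distinct unless $\epsilon=1$ and two nodes have the same closed neighbourhood. Outside that case, marking the top $T$ nodes by $c^{\rm route}$ is minimax optimal among all policies that depend on $A$ alone.

**Smooth networks measure closed walks.** Put $\kappa_l(v,u)=\sum p_l(\gamma)p_l(\gamma')$, summed over ordered pairs of distinct routes from $v$ to $u$.

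**Theorem 3.2.** *Suppose also that $\phi^{(l)}$ has a $B_l$-Lipschitz derivative for $1\le l\le L$. Then*

$$\|R(v)\|\le c^{\rm sm}(v):=\frac12\sum_{l=1}^LB_l\sum_u(M^{L-l}\mathbf 1)_u\,\kappa_l(v,u).$$

*Let $\Lambda$ be the largest entry of $M^L$. If $\eta=\Lambda\sum_lB_l<1$, one such network, which ignores $X$, has $-R(v)\ge(1-\eta)^2c^{\rm sm}(v)$ for all $v$. If only $B_L$ is nonzero, it has $-R(v)=c^{\rm sm}(v)$.*

Call a closed walk *essential* if deleting backtracks does not reduce it to a point. Let $\omega_j(v)$ count the essential closed walks of length $j$ at $v$. The **excess Subgraph Centrality** is

$$c^{\rm ex}(v)=\sum_j\frac{\beta^j}{j!}\omega_j(v)=(e^{\beta A})_{vv}-(e^{\beta\hat A})_{\hat v\hat v}.$$

**Corollary 3.3.** *Take $\epsilon=\beta/(2L)$ in Theorem 3.2, and let $d$ be the maximum degree. Then*

$$\|R(v)\|\le\tfrac12e^{\beta d/2}\Big(\sum_lB_l\Big)c^{\rm ex}(v).$$

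*If only $B_L=B<e^{-\beta d/2}$ is nonzero, the largest possible $\|R(v)\|$ tends to $\frac B2c^{\rm ex}(v)$ as $L\to\infty$.*

On a regular graph the subtracted term is constant, so this recovers exactly the SC ranking.

**On sparse random graphs the correction is decisive.**

**Proposition 3.4.** *Fix $\lambda>0$ and $L,K\ge2$, and let $G\sim G(n,\lambda/n)$. With probability tending to one:*

1. *if $T=o(n)$, the $T$ nodes with the largest HyMN score $\sum_{j\le K}(A^j)_{vv}/j!$ all have $R(v)=0$, for every network;*
2. *if $T\to\infty$, however slowly, the top $T$ nodes by $c^{\rm route}$ have zero loss, for every network.*

*The probability that some mark has a nonzero residual for some network is at least $1-e^{-\lambda^3/6}-o(1)$.*

**Discussion.** Closed walks are the right statistic, but only the essential ones contribute. On irregular graphs SC can be dominated by walks that retrace their steps.

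## 4 Expanding in the Strength of the Mark

### 4.1 Our Approach

We now allow $k$ marks $\mathbf v=(v_1,\dots,v_k)$, of strengths $t_1,\dots,t_k$, and any MPNN with $C^\infty$ updates:

$$h^{(0)}_u=\big(X_u,\,t_1\mathbb 1[u=v_1],\dots,t_k\mathbb 1[u=v_k]\big),\qquad h^{(l)}_u=\phi^{(l)}\big(h^{(l-1)}_u,(Ah^{(l-1)})_u\big).$$

Depth and width are unrestricted, and $z=\sum_uh_u^{(L)}$.

Two marked graphs are **separated** if some such network gives them different outputs at $t_1=\dots=t_k=1$. They **agree to order $r$**, written $(G,\mathbf v)\equiv_r(G',\mathbf v')$, if every such network gives them the same Taylor polynomial of total degree $r$ at $t=0$.

### 4.2 Expressivity of Each Order

A *pattern* is a connected graph $F$ with a root $\rho$, which may prescribe feature values at its nodes. Its number of independent cycles is $|E(F)|-|V(F)|+1$.

**Theorem 4.1.** *Let $k=1$ and $r\ge1$. Then $(G,v)\equiv_r(G',v')$ if and only if $G$ and $G'$ are 1-WL-equivalent and*

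$$\hom(F,\rho;G,v)=\hom(F,\rho;G',v')$$

*for every pattern with at most $r-1$ independent cycles in which every cycle passes through $\rho$.*

**Corollary 4.2.** *Beyond the 1-WL class of $G$, order one reveals exactly the 1-WL colour of $v$. Order two reveals exactly the number of closed walks at $v$ with each sequence of 1-WL colours. For featureless regular graphs of equal size and degree,*

$$(G,v)\equiv_2(G',v')\iff(e^A)_{vv}=(e^{A'})_{v'v'}.$$

On regular graphs, then, SC is a complete invariant of the second-order effect of a mark.

### 4.3 How Many Orders Are Needed?

**Exponential order suffices.**

**Theorem 4.3.** *For any $k$, separated marked graphs on $n$ nodes do not agree to order $2^{n+1}$.*

**Exponential order is necessary, and CSEs can remove the need.** Southern et al. show that marks and CSEs are incomparable. On the following graphs their combination succeeds at an exponentially lower order than marks alone.

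**Theorem 4.4.** *For every $m\ge3$ there are connected featureless graphs $G,G'$ with $n=16m$ nodes and maximum degree $7$ such that:*

1. *$(G,v)$ and $(G',v')$ are separated for all $v,v'$;*
2. *there is a bijection $v\mapsto v'$ with $(G,v)\equiv_r(G',v')$ for all $r<3^{m-2}$;*
3. *no unmarked MPNN with CSEs, of any length $K$, separates $G$ from $G'$;*
4. *once CSEs with $K\ge4$ are appended, $(G,v)\not\equiv_2(G',v')$ for all $v,v'$.*

This has consequences for ordinary marks of strength one.

**Corollary 4.5.** *Let $h^{(l)}_u=\tanh(W_l(Mh^{(l-1)})_u+b_l)$, where every row of $W_l$ has $\ell^1$ norm at most $\pi/(8+56\epsilon)$. At any depth and width, the outputs on the pairs in Theorem 4.4(2) differ by at most $2n\cdot2^{-3^{m-2}}$ in each coordinate.*

With 112 nodes this gap is already below $10^{-70}$.

**Many marks do not suffice.** With all $n$ nodes marked, order two reveals the adjacency matrix. Nearly that many marks can still leave the order exponential.

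**Theorem 4.6.** *There are $c>0$ and, for arbitrarily large $n$, graphs $G,G'$ with $n$ nodes, $O(n)$ edges and three feature values such that:*

1. *some singly marked copy of $G'$ is separated from every singly marked copy of $G$;*
2. *for every $k\le cn/\log n$ there is a bijection $\mathbf v\mapsto\mathbf v'$ of $k$-tuples with $(G,\mathbf v)\equiv_r(G',\mathbf v')$ for all $r\le2^{cn}$.*

## 5 Conclusions

A mark reveals something new only where it arrives along two different routes. The size of this effect is governed by essential closed walks, which explains the role of SC and shows how to correct it. The information in the effect is graded by the number of independent cycles through the mark, and exponentially many may be required.

**Limitations and future work.** Our optimality statements concern the worst-case residual of a sum-pooled bag. They do not address training or test accuracy, and we report no experiments. A mark with zero residual may still ease learning, and a model might infer discarded residuals from retained marks or from CSEs. Section 4 concerns smooth networks, and does not cover the further networks that Eitan et al. apply to derivative tensors. We do not know whether $n/\log n$ is the exact threshold in Theorem 4.6.

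## A Outline of the Appendix

Appendix B proves the results of Section 3. Appendix C proves the characterization and upper bound of Section 4. Appendix D constructs the hard graphs.

## B Proofs on Residuals

### B.1 The residual as a failure of additivity

Nodes outside the component of $v$ contribute nothing. For $u$ in that component, fix a lift $\hat u$. Give each lift $i$ of $v$ its own mark $s_i$, and let $g_u(s)$ be the final state of $\hat u$. It depends on finitely many $s_i$.

Message passing commutes with covering maps. Hence $g_u(\mathbf 1)$ and $g_u(0)$ are the states of $u$ in $G$ with and without the mark.

For each route $\gamma$ to $u$, a unique deck transformation sends $\gamma$ to $\hat u$. It sends $\hat v$ to a lift $i$ of $v$. This is a bijection $\gamma\leftrightarrow i$ under which $(\hat M^l)_{\hat ui}=p_l(\gamma)$. Therefore

$$R(v)=\sum_uR_u,\qquad R_u=g_u(\mathbf 1)-g_u(0)-\sum_i\big(g_u(e_i)-g_u(0)\big).\tag{1}$$

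Induction on $l$ gives, at every node $a$ of $\hat G$,

$$\|h^{(l)}_a(s)-h^{(l)}_a(s')\|\le\sum_i(\hat M^l)_{ai}\,|s_i-s'_i|.\tag{2}$$

### B.2 Proof of Theorem 3.1

Let $\mu_{vu}$ be the largest weight $p_L$ of a route from $v$ to $u$, attained by the lift $i^*$. Then

$$R_u=\big(g_u(\mathbf 1)-g_u(e_{i^*})\big)-\sum_{i\ne i^*}\big(g_u(e_i)-g_u(0)\big).$$

By (2), each of the two terms has norm at most $(M^L)_{vu}-\mu_{vu}$. This proves the upper bound.

For equality, $M$ is symmetric, so $\ker M^L=\ker M$ and the rows of $M^L$ are distinct. Choose generic scalar features $X$ and put $Y=M^LX/2$. Scale $X$ until its entries are at least $4$ apart and those of $Y$ are at least $n\Lambda$ apart.

Let $\psi_v(x)=\max(0,1-|x-X_v|/2)$. These functions have disjoint open supports. Since $0\le\mu_{vu}\le\Lambda$, there is a piecewise-linear $\theta_v$ with Lipschitz constant at most $1/n$ and $\theta_v(Y_u)=\mu_{vu}$ for all $u$. Set

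$$\phi^{(0)}(x,s)=\Big(\tfrac x2,\ \big(\min\{\max(s,0),\psi_v(x)\}\big)_v\Big),\qquad\phi^{(L)}\big(x,(y_v)_v\big)=\sum_v|y_v-\theta_v(x)|,$$

and let the other layers be identities. These maps are piecewise linear, hence ReLU networks. They are 1-Lipschitz in each input coordinate, hence in $\ell^1$.

A mark on $v$ enters only channel $v$. So, for $s$ with entries in $\{0,1\}$,

$$g_u(s)=\text{const}+\Big|\sum_i(\hat M^L)_{\hat ui}s_i-\mu_{vu}\Big|.$$

Thus $g_u(\mathbf 1)-g_u(0)=(M^L)_{vu}-2\mu_{vu}$ and $g_u(e_i)-g_u(0)=-(\hat M^L)_{\hat ui}$. By (1), $R_u=2((M^L)_{vu}-\mu_{vu})$. The formula for the loss follows because these residuals are all nonnegative. ∎

### B.3 Proof of Theorem 3.2

Mollification preserves both Lipschitz bounds, so for the upper bound we may assume smooth layers. For $i\ne j$ we have $\partial_i\partial_jh^{(0)}=0$ and

$$\partial_i\partial_jh^{(l)}_a=D\phi^{(l)}\big[(\hat M\partial_i\partial_jh^{(l-1)})_a\big]+D^2\phi^{(l)}\big[(\hat M\partial_ih^{(l-1)})_a,(\hat M\partial_jh^{(l-1)})_a\big].\tag{3}$$

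Unrolling (3) and using (2),

$$\|\partial_i\partial_jg_u\|\le\sum_lB_l\sum_a(\hat M^{L-l})_{\hat ua}(\hat M^l)_{ai}(\hat M^l)_{aj}.\tag{4}$$

Order the relevant lifts. Telescoping (1) twice gives

$$R_u=\sum_{j<i}\int_0^1\!\!\int_0^1\partial_i\partial_jg_u(e_1+\dots+e_{j-1}+xe_j+ye_i)\,dx\,dy.\tag{5}$$

If $a$ lies over $u'$, then $\sum_{j<i}(\hat M^l)_{ai}(\hat M^l)_{aj}=\kappa_l(v,u')/2$. The entries $(\hat M^{L-l})_{\hat ua}$ for such $a$ sum to $(M^{L-l})_{uu'}$. Summing over $u$ gives $\|R(v)\|\le c^{\rm sm}(v)$.

For the lower bound, take $\phi^{(0)}(x,s)=s$ and $\phi^{(l)}(y)=y-B_ly^2/2$ on $[0,\Lambda]$, continued along its tangents. On this interval $0\le\phi^{(l)}(y)\le y$, and $M^l\le M^L$ entrywise. So for marks in $[0,1]$, all pre-activations stay in $[0,\Lambda]$.

Every term obtained by unrolling (3) is now nonpositive. Its magnitude is the corresponding walk term of (4) times a product of slopes, with at most two slopes from each layer. That product is at least $\prod_l(1-\Lambda B_l)^2\ge(1-\eta)^2$. It equals $1$ if only $B_L$ is nonzero. Now apply (5). ∎

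### B.4 Proof of Corollary 3.3

A closed walk lifts to a closed walk exactly when it is not essential. Hence

$$\sum_u\kappa_l(v,u)=\sum_u(M^l)_{vu}^2-\sum_\gamma p_l(\gamma)^2=(M^{2l})_{vv}-(\hat M^{2l})_{\hat v\hat v}=\sum_j\binom{2l}j\epsilon^j\omega_j(v).\tag{6}$$

For $\epsilon=\beta/(2L)$ and $l\le L$, we have $\binom{2l}j\epsilon^j\le\beta^j/j!$, and the row sums of $M^l$ are at most $e^{\beta d/2}$. This gives the inequality.

It also shows that $\eta<1$ in the second claim, so the worst case there is $B/2$ times (6) at $l=L$. Finally, $\binom{2L}j\epsilon^j\to\beta^j/j!$, and dominated convergence applies. ∎

### B.5 Proof of Proposition 3.4

Call $v$ *cyclic* if it has an essential closed walk of length at most $2L$. By (6), this happens exactly when $c^{\rm route}(v)>0$.

Let $Z$ be the sum of the HyMN scores of the cyclic nodes. It is at most the number of pairs consisting of such a walk and a closed walk of length at most $K$ at the same node. Each pair traces a connected graph of bounded size with at least as many edges as nodes. Every such graph has $O(1)$ expected copies, so $\mathbb EZ\le C$ for a constant $C$.

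Fix $D$. With probability at least $1-C/D$ we have $Z\le D$. Scores are at least $1$, so there are then at most $D$ cyclic nodes, each of score at most $D$.

By the Poisson limit of the empirical degree distribution, with probability tending to one a positive fraction of nodes have degree at least $2D$, and hence score above $D$. Both claims follow from Theorem 3.1 on letting $D\to\infty$.

A triangle exists with probability $1-e^{-\lambda^3/6}+o(1)$. Its nodes are cyclic, and Theorem 3.2 gives them nonzero residuals. ∎

## C Proofs on Perturbation Orders

Let $U$ be the node set of $G\sqcup G'$, and let $A$ now denote its adjacency matrix. For $f\in\mathbb R^U$, put $\sigma(f)=\sum_Gf-\sum_{G'}f$.

A *pinned tree* is a rooted tree whose nodes carry any number of requirements. A requirement is either "has feature $x$" or a *pin*, "is the $i$-th marked node". Let $f_{\mathcal T}(u)$ count the homomorphisms from $\mathcal T$ that meet all requirements and send the root to $u$. Let $\mathcal W_r$ be the span of the $f_{\mathcal T}$ with at most $r$ pins.

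Gluing roots and attaching a new root give, respectively,

$$\mathcal W_r\cdot\mathcal W_s\subseteq\mathcal W_{r+s},\qquad A\mathcal W_r\subseteq\mathcal W_r.\tag{7}$$

We also use polynomial interpolation: a unital subalgebra of $\mathbb R^U$ contains every pointwise function of finitely many of its members.

**Lemma C.1.** *$(G,\mathbf v)\equiv_r(G',\mathbf v')$ if and only if $\sigma$ vanishes on $\mathcal W_r$.*

*Proof.* We claim that the coefficient of $t^\alpha$ in each channel of $h^{(l)}$ lies in $\mathcal W_{|\alpha|}$. This holds at the input and is preserved by $A$. If it holds for the argument $y(t)$ of a layer, expand

$$\phi(y(t))=\sum_\nu\frac{\partial^\nu\phi(y(0))}{\nu!}\,(y(t)-y(0))^\nu$$

as a formal series. The derivatives lie in $\mathcal W_0$ by interpolation, so (7) proves the claim. This gives the "if" direction.

Conversely, suppose $\mathcal T$ has $\alpha_i$ pins of type $i$. A smooth MPNN computes $t^\alpha f_{\mathcal T}$ from the leaves upwards. It multiplies neighbour sums, mark channels, and smooth interpolants of feature indicators. Agreement to order $|\alpha|$ therefore forces $\sigma(f_{\mathcal T})=0$. ∎

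**Proof of Theorem 4.1.** Counts of pinless trees agree exactly when the graphs are 1-WL-equivalent (Dvořák, 2010; Dell et al., 2018).

Suppose a tree has $j\ge1$ pinned nodes. If two are adjacent, its count is zero in both graphs. Otherwise identify them to a root $\rho$ and merge parallel edges. This gives a pattern $F$ with the same count and at most $j-1$ independent cycles, and $F-\rho$ is a forest.

Conversely, let $F-\rho$ be a forest with $q$ components. Then $F$ has $\deg\rho-q$ independent cycles. Pin $\rho$ and keep one edge from it to each component. In every other edge at $\rho$, replace $\rho$ by a new pinned leaf. The result is a tree with the same count and $\deg\rho-q+1$ pins. Apply Lemma C.1. ∎

**Proof of Corollary 4.2.** By the rooted form of the same characterization, $\mathcal W_0$ is the space of functions of the stable 1-WL colour. A tree with one pin evaluates such a function at $v$.

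A tree with two pins is a path between them, with pinless trees attached. Its count sums, over the closed walks at $v$ of that length, a product of colour functions. These counts span those with prescribed colour sequences.

In the regular featureless case there is one colour, so $\equiv_2$ means $(A^j)_{vv}=(A^j)_{v'v'}$ for all $j$. Ballini and Deniskin (2020, Theorem 3) prove that two nodes of an undirected graph with equal diagonal entries of $e^A$ satisfy these equalities. The converse is immediate. ∎

**Proof of Theorem 4.3.** Suppose $\sigma$ vanishes on $\mathcal W_{2^{n+1}}$. By (7), the form $(f,g)\mapsto\sigma(fg)$ vanishes on $\mathcal W_{2^n}$. This form has signature $(n,n)$, so $\dim\mathcal W_{2^n}\le n$.

Among the $n+1$ nonzero nested spaces $\mathcal W_1,\mathcal W_2,\mathcal W_4,\dots,\mathcal W_{2^n}$, two consecutive ones coincide, say $\mathcal W_r=\mathcal W_{2r}$. Then $\mathcal W_r$ is a unital algebra, closed under $A$, that contains the features and the mark indicators. By interpolation it contains every channel of every network at $t=\mathbf 1$. Since $\sigma$ vanishes on it, the marked graphs are not separated. ∎

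## D Graphs That Require Exponential Order

### D.1 Construction

Let $D$ be a directed graph on $\{0,\dots,m-1\}$, $m\ge3$, of in-degree at most two, whose edges go from smaller to larger indices. The indices $i\pm1$ are read modulo $m$. For $b\in\mathbb F_2^m$, build $G_b$ as follows.

- For each $i$ and each *value* $a\in\mathbb F_2$, take a **star** with centre $(i,0,a)$ and leaves $(i,s,a)$, $s=1,2,3$. The pair $\{(i,s,0),(i,s,1)\}$ is the **slot** $(i,s)$, of index $i$.
- Let $\Omega_i$ consist of the slot $(i,0)$, the three leaf slots of index $i-1$, and the slots $(j,1),(j,2)$ for each parent $j\ne i-1$ of $i$ in $D$.
- **Gate** $i$ has a node for each $\alpha:\Omega_i\to\mathbb F_2$ with sum $b_i$. This node is adjacent to $(j,s,\alpha(j,s))$ for every $(j,s)\in\Omega_i$.

Features record whether a node is a centre, a leaf or a gate node. There are between $16m$ and $136m$ nodes, and $O(m)$ edges.

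Gates $j$ and $j+1$ use an odd number of slots of index $j$, and all other gates use an even number. Exchanging the two stars of index $j$ thus gives an isomorphism $G_b\cong G_{b+e_j+e_{j+1}}$ that preserves each slot and gate. Put $G=G_0$ and $G'=G_{e_0}$. Then $G'\cong G_{e_q}$ in this way for every $q$.

**Lemma D.1.** *A copy of $G'$ marked in a star of index $0$ is separated from every singly marked copy of $G$. If $D$ has no edges, this holds for every mark in $G'$.*

*Proof.* Activate the star containing the mark. If the mark is a gate node, activate the star of its unique adjacent centre. Then repeat the following rule: when all leaves adjacent to a gate node lie in active stars, activate the star of its adjacent centre. An MPNN can run this process and count the active stars.

Each gate has an odd number of leaf slots. So in $G$ all active stars have the initial value, and at most $m$ become active. In $G'$ the value changes on passing gate $0$, and all $2m$ stars become active. ∎

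### D.2 The twist is invisible at low order

Fix $k$ marks. Let $J$ contain the index of each marked slot and the indices of all slots used by each marked gate. Thus $|J|\le4k$.

Choose positive integer weights $w_i$, and give each slot the weight of its index. Write $w(I)$ for the total weight of a set $I$ of slots. Suppose that

$$w_i=1\ \ (i\in J),\qquad w_i\le w\big(\Omega_i\setminus\{(i,0)\}\big)\ \ \text{for all }i.\tag{8}$$

Identify the nodes of $G_{e_q}$ with those of $G$ by flipping $\alpha(q,0)$ in gate $q$.

**Lemma D.2.** *Under (8), $(G,\mathbf v)\equiv_r(G_{e_q},\mathbf v)$ for all $r<w_q$.*

*Proof.* For $I\subseteq\Omega_i$, put $\chi_I(\alpha)=(-1)^{\sum_{x\in I}\alpha(x)}$. In $G$, gate $i$ is the group $\Gamma_i$ of even assignments. The character $\chi_I$ is trivial on it only for $I=\emptyset$ and $I=\Omega_i$.

The *order* of a formal power series in $t$ is its least total degree. Let $\mathcal A$ be the set of series-valued node functions $h$ satisfying the following conditions.

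- (a) On a slot of index $j$, the two values differ by a series of order at least $w_j$.
- (b) On an unmarked gate, $h$ can be written as $\sum_Ia_I\chi_I$ with each $a_I$ of order at least $w(I)$.
- (c) On a marked gate, all values have the same constant term.

The inputs lie in $\mathcal A$, because $w=1$ on $J$.

*Closure under updates.* We have $\chi_I\chi_{I'}=\chi_{I\triangle I'}$ and $w(I\triangle I')\le w(I)+w(I')$, so $\mathcal A$ is an algebra. It contains the functions that are constant on each slot and gate, and the constant term of each member is such a function. Taylor's formula now shows that $\mathcal A$ is closed under smooth pointwise maps.

*Closure under aggregation.* Star edges match slots of equal index and so preserve (a). A slot $x$ sends to a gate a function $a_\emptyset+a_{\{x\}}\chi_{\{x\}}$, where $a_{\{x\}}$ is half the difference of its two values. This satisfies (b) and (c).

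Gate $i$ contributes to the difference on a slot $x\in\Omega_i$ the amount

$$\delta_{i,x}=\sum_{\alpha\in\Gamma_i}\chi_{\{x\}}(\alpha)h(\alpha).$$

We claim it has order at least $w(\{x\})$. If the gate is marked, its constant term is zero and $w(\{x\})=1$. Otherwise, orthogonality gives

$$\delta_{i,x}=|\Gamma_i|\,\big(a_{\{x\}}+a_{\Omega_i\setminus\{x\}}\big).$$

Here $w(\Omega_i\setminus\{x\})\ge w(\{x\})$. For the centre slot this is (8). For a leaf slot it holds because the gate uses a second slot of the same index. This proves the claim, so every state on $G$ lies in $\mathcal A$.

*Comparison.* The adjacency matrices $A$ of $G$ and $A'$ of $G_{e_q}$ differ only in that each node of gate $q$ is attached to the other node of slot $(q,0)$. For $h\in\mathcal A$, each nonzero entry of $(A-A')h$ is, up to sign, the difference on that slot or $\delta_{q,(q,0)}$. Both have order at least $w_q$. By induction over the layers, the two runs agree in all degrees below $w_q$. ∎

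Below, $q$ depends only on which slots and gates contain the marks. Composing with a fixed isomorphism $G_{e_q}\to G'$ from D.1 therefore gives a bijection of marked tuples.

### D.3 Proof of Theorem 4.4

Let $D$ have no edges. Then $n=16m$ and both graphs are connected. Centres, leaves and gate nodes have degrees $7$, $5$ and $4$, so the features can be dropped.

**(1)** This is Lemma D.1.

**(2)** For one mark, $J\subseteq\{j-1,j\}$ for some $j$. Put $w_{j-1}=1$ and $w_{j+s}=3^s$ for $0\le s\le m-2$. The inequality in (8) reads $w_i\le3w_{i-1}$, which holds. Apply Lemma D.2 with $q=j+m-2$.

**(3)** Call a gate node *pure* if its three adjacent leaves lie in one star, and *mixed* otherwise. With centres and leaves, this gives four types.

At a gate node $v$ of either graph, evaluate $(A^4)_{vv}=\sum_u|N(u)\cap N(v)|^2$. Its own gate contributes $16+6\cdot4$, and the leaves contribute $3$. The centres contribute $9$ if $v$ is pure and $5$ otherwise. So the CSE determines the type, by the same rule in both graphs.

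The automorphisms of $G$ are transitive on each type: one may rotate indices, flip all values, or permute the leaf slots of an index. Hence the CSE is a function of type in $G$. By part (2) with $r=2$ and Corollary 4.2, every node of $G'$ has the CSE of a node of $G$. So it is the same function of type in $G'$.

The types have equal sizes in the two graphs, and the same neighbour counts:

| Type | Centres | Leaves | Pure | Mixed |
|---|---|---|---|---|
| Centre | 0 | 3 | 1 | 3 |
| Leaf | 1 | 0 | 1 | 3 |
| Pure or mixed | 1 | 3 | 0 | 0 |

Thus 1-WL started from the CSEs does not separate the graphs.

**(4)** The types are now features. If $v$ and $v'$ have different types, order one separates them.

Otherwise, count the following closed walks from the mark. Step to its unique adjacent centre, follow the type sequence (leaf, pure, centre) $m$ times, and step back. Omit the first and last steps if the mark is a centre.

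In $G$ there are $3^m$ such walks. In $G'$ the middle part ends at the other centre of the same index, so there are none. By Corollary 4.2, order two detects this. ∎

### D.4 Proof of Corollary 4.5

On the strip $|\mathrm{Im}\,\zeta|\le\pi/4$, $\tanh$ is holomorphic and bounded by $1$ in modulus. Take a complex mark with $|t|\le2$.

If all states of a layer have imaginary part at most $2$ in modulus, the next pre-activations have imaginary part at most $2(1+7\epsilon)\pi/(8+56\epsilon)=\pi/4$ in modulus. By induction, all states after the input are holomorphic in $t$ and bounded by $1$.

Each coordinate of the output difference is therefore bounded by $2n$ on the disc $|t|\le2$. It has a zero of order at least $3^{m-2}$ at the origin. The Schwarz lemma at $t=1$ gives the claim. ∎

### D.5 Proof of Theorem 4.6

We use the following result of Alwen et al. (2017), which builds on Erdős et al. (1975).

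> There is $\delta>0$ such that, for arbitrarily large $m$, some acyclic directed graph on $m$ nodes of in-degree at most two retains a path with at least $\delta m$ edges after any $\delta m/\log m$ nodes are deleted.

Take this graph, topologically ordered, as $D$. Part (1) is Lemma D.1.

For part (2), put $c=\delta/544$. Since $m\le n\le136m$, we have $|J|\le4k\le\delta m/\log m$.

Let $\ell(i)$ be the length of the longest path of $D-J$ ending at $i$, with $\ell=0$ on $J$. Put $w_i=2^{\ell(i)}$. If $\ell(i)=0$, the inequality in (8) is immediate. Otherwise $w_i=2w_j$ for some parent $j$, and gate $i$ uses at least two slots of index $j$. So (8) holds.

By the choice of $D$, some $q$ has $w_q\ge2^{\delta m}>2^{cn}$. Lemma D.2 completes the proof. ∎
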